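# Distributed Distance Optimal Multi-agent Formation Path Planning in $O(D+C\log^3 n)$ Time Steps

Claude

*Autonomous unpublished manuscript*

*Abstract*— Consider $n$ indistinguishable agents that must move between two disjoint formations on a graph with unit edge lengths, along paths of minimum total length. Yu showed that, once the paths are assigned, agents that share a clock and relay messages over distance at most 2 can finish in $n+\ell-1$ steps, where $\ell$ is the largest start–goal distance. We show that the term $n$ can be replaced by the congestion of the paths, up to a polylogarithmic factor. Let $C$ be the largest number of assigned paths through a vertex, and let $D\le\ell$ be the length of the longest one. If each agent is also told $n$, $C$, $D$ and one bit of the vertex ordering, a randomized distributed schedule preserves distance optimality and, with high probability, finishes within $\min\{n+D-1,\ O(D+C\log^3 n)\}$ steps. We also show that no protocol for scheduling given paths in this model can replace the factor $\log^3 n$ by $o(\log\log n)$.

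## I. INTRODUCTION

Suppose that $n$ indistinguishable agents on a connected graph are to reach a goal formation while traveling the least total distance. Yu and LaValle [2] gave a centralized schedule that does so in $n+\ell-1$ time steps, where $\ell$ is the largest distance from a start to a goal. Yu [1] then proved that the optimal paths induce an integer ordering of the vertices, and used it to obtain the same guarantee with a distributed schedule. The bound is tight when all agents pass through one vertex. However, it charges a step for every agent even when each vertex lies on only a few paths.

In this paper, we bound the distributed convergence time by the *congestion* $C$ and the *dilation* $D$ of the assigned paths. As in [1], starts and goals are disjoint, the assignment is given, the agents share a clock, and messages pass only between agents within distance 2. We prove three results.

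1. A deterministic schedule, in which an agent knows only its own path, finishes within $n+D-1\le n+\ell-1$ steps (Theorem 6).
2. Our main result is a randomized schedule that finishes within $\min\{n+D-1,\ 18D+O(C\log^3 n)\}$ steps with probability $1-O(n^{-6})$ (Theorem 14). Here each agent also knows $n$, $C$, $D$ and the parity of the ordering at its start. The schedule is always collision free and distance optimal.
3. No protocol for scheduling given paths in this model, randomized or not, achieves $O(D)+C\cdot o(\log\log n)$ steps (Corollary 17).

For instance, if $C$ and $D$ are polylogarithmic in $n$, the guarantee drops from linear to polylogarithmic. We count only steps of motion, and the agents may make several communication passes between two steps. The constants are large and have not been optimized.

On the formation problem itself, network flow gives optimal centralized solutions [3]. On trees, Calvi et al. [6] compute centrally a distance optimal plan of at most $|V|-n$ steps. The target swapping algorithm of Okumura and Défago [4] accepts any assignment and takes $O(n\cdot\mathrm{diam}(G))$ steps. Dergachev and Yakovlev [5] decentralize it, using relayed local communication as we do, and prove that it terminates. To our knowledge, $n+\ell-1$ is the best previous general guarantee for a distributed distance optimal schedule.

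Congestion and dilation come from packet routing. There, schedules of length $O(C+D)$ exist [7], and local control comes within an additive polylogarithmic term [8]. These results use queues and a processor at every node. Busch [9] routes without buffers on leveled networks, with polylogarithmic overhead, but deflects packets backward, which distance optimality forbids. In our problem a vertex holds one agent, an empty vertex remembers nothing, and agents obstruct others both before departure and after arrival.

We borrow random starting delays from [7], windows that move with the traffic from [9], and the counting of trees to obtain small components from [11]. Shifting a row of interchangeable agents is a standard device in pebble motion (see, e.g., [10]). The invariant in Lemma 5 adapts the one in the proof of [1, Theorem 11].

Section II states the problem and the model. Section III develops a deterministic routine from the vertex ordering. Section IV builds the randomized schedule on this routine, and Section V proves its convergence time. Section VI gives the lower bound, and Section VII concludes.

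## II. DISTRIBUTED FORMATION PATH PLANNING ON GRAPHS

Let $G=(V,E)$ be a connected, undirected, simple graph whose vertices have distinct, comparable names. There are $n\ge2$ agents on $n$ start vertices, and there are $n$ goal vertices, none of which is a start. In one time step an agent stays put or crosses an edge. A *collision* occurs if two agents occupy one vertex, or cross one edge in opposite directions, at the same time.

A *shortest path set* $Q=\{q_1,\dots,q_n\}$ joins the starts to the goals bijectively and has minimum total length. Path $q_i$ runs from $s_i$ to $g_i$. The congestion and dilation of $Q$ are
$$C=\max_{v\in V}|\{i: v\in q_i\}|,\qquad D=\max_i len(q_i).$$
Thus $C\le n$ and $D\le\ell$.

In a *distributed protocol*, all agents run the same program with a common clock and private random bits. The agent on $s_i$ receives $q_i$ as input. Between two time steps, agents within distance 2 may exchange messages and relay them to others. No information can be left on a vertex. We call the agents *informed* if the agent on $s_i$ also receives $n$, $C$, $D$ and the bit $h(s_i)\bmod 2$, with $h$ as in Property 2 below.

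**Problem 1 (Distributed Scheduling)** *Find a distributed protocol that schedules every shortest path set $Q$. That is, no collision occurs, the agents end on the goals, and each edge is crossed in each direction exactly as often as by the paths of $Q$.*

Such a protocol is distance optimal. Its *convergence time* is the time at which the last move ends. Probabilities refer to the agents' random bits, with $Q$ fixed. We use one structural fact [1, Theorem 8].

**Property 2 (Vertex Ordering)** *There is a map $h:V\to\mathbb Z$ such that $h(v)=h(u)+1$ whenever $v$ immediately follows $u$ on a path of $Q$.*

This also follows from duality: $Q$ is a minimum cost flow with unit edge costs, and $h$ is an integer optimal potential. We call $h(v)$ the *level* of $v$. An informed agent knows the parity of the level of every vertex on its path. All congruences below are modulo 2.

## III. A SCHEDULING ROUTINE BASED ON THE VERTEX ORDERING

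We first separate the paths from the agents. *Task* $i$ consists of $q_i$ and a current position on it, initially $s_i$. Each agent carries exactly one task, whose position is the agent's vertex. A task is *waiting* at $s_i$, *finished* at $g_i$, and *en route* in between.

The *chain* of an unfinished task $j$ is the following path. Walk along $q_j$ from the current position to the first empty vertex. If there is none, walk to $g_j$. This vertex holds another task $i$, which is unfinished because $g_i\neq g_j$, and we continue with the chain of $i$. Levels increase along the walk, so it ends, and only its last vertex is empty. The part of the chain contributed by one task is a *jump* of that task.

To *execute* a chain, all agents on it advance one edge. Each contributing task is relayed to the agent that arrives at the end of its jump. Every other task on the chain keeps its position and is handed to the agent that arrives there. In particular, no task ever leaves its own path.

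Table I shows an example on the path $v_1v_2v_3v_4v_5$, with $q_1$ from $v_1$ to $v_5$ and $q_2$ from $v_2$ to $v_4$.

TABLE I

| Time step | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Agents | $v_1,v_2$ | $v_2,v_3$ | $v_3,v_4$ | $v_4,v_5$ |
| Task 1 | $v_1$ | $v_3$ | $v_3$ | $v_5$ |
| Task 2 | $v_2$ | $v_2$ | $v_4$ | $v_4$ |

In each time step, some unfinished tasks *submit* their chains to Algorithm 1.

**Algorithm 1** ADVANCECHAINS

**Input:** the submitted chains  
**Output:** one time step of motion

1: order the chains by increasing level of their first vertices, breaking ties by vertex name  
2: **for** each chain in this order **do**  
3: &emsp; grant it if it shares no vertex with a chain already granted  
4: **end for**  
5: execute all granted chains

**Lemma 3** *Algorithm 1 can be run in a distributed manner and causes no collision. Once all tasks are finished, $Q$ has been scheduled.*

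PROOF. Each submitted chain is announced to the agents on it by relaying. If two chains share an occupied vertex, the agent there sees both. If they share only their empty end, their last agents are within distance 2. The order of two intersecting chains can be found without knowing $h$, since the chain with more edges before a common vertex starts at the lower level.

The agents now make repeated passes. In each pass they grant every undecided chain that precedes all other undecided chains meeting it, and they reject the chains that meet a granted one. This reproduces lines 1–4.

Granted chains are disjoint and end at empty vertices, so no two agents meet. Every move increases the level, so no edge is crossed in both directions. Finally, the jumps of task $i$ partition the edges of $q_i$, and a jump causes exactly one crossing of each of its edges. □

We need two bounds on the delay of a task. The first counts nearby traffic.

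**Lemma 4** *Suppose that, during a time interval, the jumps of each task $i$ lie in a vertex set $W_i$. If some task submits a chain contained in $U\subseteq V$ at every step of the interval, then the interval has at most $2\sum_i|W_i\cap U|$ steps.*

PROOF. At every step, the chain is granted or meets a granted chain. Hence a jump containing a vertex of $U$ is executed. A vertex belongs to at most two jumps of any one task. □

The second bound depends only on the number of interacting tasks.

**Lemma 5** *Let $K$ be a set of tasks. Suppose that, from time 0 on, each task of $K$ submits its chain at every step until it retires, and does not move afterward. Suppose also that a granted chain meeting a chain submitted by a task of $K$ moves only tasks of $K$. Then a task of $K$ that has not retired before time $t$ has advanced at least $t-|K|+1$ edges by time $t$.*

PROOF. For $i\in K$, let $w_i(t)$ be $t$ minus the level of its position at time $t$. Freeze this value when $i$ retires. The value increases only when an unretired task fails to move, and then it increases by 1.

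We first show that
$$w_i(t+1)>w_i(t)=\theta\quad\Longrightarrow\quad w_{i'}(t)\ge\theta\ge w_{i'}(t+1)\ \text{ for some } i'\in K. \tag{1}$$
Let $i$ be on level $\lambda$ at time $t$. Its chain meets a granted chain that starts on level at most $\lambda$. The granted chain ends above level $\lambda$, because the only vertex of $i$'s chain on level at most $\lambda$ is its occupied first vertex. One of the jumps of the granted chain therefore goes from level at most $\lambda$ to level at least $\lambda+1$. Its task $i'$ is in $K$ and satisfies (1).

Fix $j\in K$, and put
$$N_r(t)=|\{i\in K: w_i(t)<w_j(0)+r\}|,\qquad \mu(t)=\max_{t'\le t}w_j(t')-w_j(0).$$
We claim that $N_r(t)\ge r$ for $0\le r\le\mu(t)+1$. This holds at $t=0$. Assume it at time $t$, take $1\le r\le\mu(t)+1$, and let $\theta=w_j(0)+r-1$.

If no value increases from $\theta$ to $\theta+1$, then $N_r$ does not decrease. Otherwise, the $N_{r-1}(t)\ge r-1$ tasks with value below $\theta$ are counted in $N_r(t+1)$, and (1) supplies one more. In both cases $N_r(t+1)\ge r$.

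If $\mu$ increases in this step, we must also treat $r=\mu(t)+2$. Then $j$ is counted in $N_r(t+1)$ but not in $N_{r-1}(t+1)$, so $N_r(t+1)\ge r$. This proves the claim.

It follows that $\mu(t)\le|K|-1$. Up to retirement, $w_j(t)-w_j(0)$ equals $t$ minus the number of edges that $j$ has advanced, and the lemma follows. □

**Theorem 6** *If every unfinished task submits its chain at every step, then from any positions of the tasks, task $j$ finishes within $len(q_j)+n-1$ steps. Hence uninformed agents can solve Problem 1 deterministically in at most $n+D-1$ steps.*

PROOF. Apply Lemma 5 to the set of unfinished tasks, each retiring when it finishes. □

## IV. A RANDOMIZED DISTRIBUTED SCHEDULING ALGORITHM

To remove the term $n$, we spread the tasks over time at random and advance them in phases. The difficulty is that tasks need vertices to rest on between phases. Early on, a long stretch of a path may consist of occupied starts, and near the end it may consist of filled goals. We therefore release tasks slowly at first and faster as starts are vacated, and we fill goals in the mirror image of this pattern. The parity of the vertex ordering keeps resting tasks off the goals that are about to be filled.

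Assume that the agents are informed, and set
$$y=2048\lceil\ln n\rceil,\qquad M=250C,\qquad B=2M+\lceil D/y\rceil.$$
Take $B$ consecutive intervals of integers, called *blocks* $1,\dots,B$, with lengths
$$z_b=z_{B+1-b}=y\,(y+\lceil M/b\rceil)\quad(1\le b\le M),\qquad z_b=y\quad(M<b\le B-M).$$
The first $M$ and the last $M$ blocks are *outer*, and the rest are *inner*. Put $z_b=0$ for all other $b$, and let $Z_b=z_b+\dots+z_{b+4}$.

Each task $j$ independently picks a uniformly random outer block, and then a uniformly random integer in that block, called its *ticket*. It numbers the vertices of $q_j$, in order, by consecutive integers:

- If the ticket is in one of the first $M$ blocks, the task is *early*, and the number of $s_j$ is the ticket.
- Otherwise the task is *late*, and the number of $g_j$ is the ticket.

Let $\beta_j(v)$ be the block containing the number of $v\in q_j$. A task at position $v$ is said to be *in block* $\beta_j(v)$. The inner blocks have total length at least $D$. Hence early tasks do not use the last $M$ blocks, and late tasks do not use the first $M$.

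Write $\alpha_j=\beta_j(s_j)$ and $\omega_j=\beta_j(g_j)$. The *finishing phase* $\phi_j$ is 0 if $\omega_j\le4$. Otherwise it is the member of $\{\omega_j-3,\omega_j-2\}$ with $\phi_j\equiv h(g_j)$. Thus
$$\phi_j\ne1,\qquad \omega_j\le\phi_j+4,\qquad \phi_j>b\ge0\ \Rightarrow\ \omega_j\ge b+3. \tag{2}$$
The *window* of $j$ in phase $b$ is
$$W_j^b=\{v\in q_j:\ b\le\beta_j(v)\le b+4\},$$
and it has at most $Z_b$ vertices. Phase $b$ is a *cruise phase* if blocks $b,\dots,b+4$ are all inner. These data are computed by the agent on $s_j$ and travel with the task.

**Schedule 7 (Randomized Transfer Schedule)** *Run phases $b=0,1,\dots,B-2$, applying Algorithm 1 at every step. Phase $b$ has three stages, in which only the movers named below submit chains.*

**Advance stage.** *Task $j$ is a mover while $\phi_j>b$ and it is in a block at most $b$. It submits its chain if there is an empty vertex $v$ ahead of it on $q_j$ with $\beta_j(v)\le b+1$.*

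**Clearing stage.** *Task $j$ is a mover while $\phi_j>b$ and it is en route on a level congruent to $b$. It submits its chain if there is an empty vertex $v$ ahead of it on $q_j$ with $\beta_j(v)\le b+2$.*

**Finishing stage.** *Task $j$ is a mover while $\phi_j=b$ and it is unfinished. It always submits its chain.*

*Each stage lasts $6y$ steps in a cruise phase and $4yZ_b$ steps in any other phase. The one exception is the advance stage of phase 1, which lasts $yL$ steps, where $L=2\min\{C,2y\}Z_1$.*

**Proposition 8** *The length $T_0$ of Schedule 7 is at most $18D+O(C\log^3n)$.*

PROOF. There are at most $D/y$ cruise phases, each of $18y$ steps.

Since $\ln M\le y$, the outer blocks have total length $O(My^2+My\ln M)=O(Cy^2)$. The sum of $Z_b$ over the remaining phases involves only these blocks and at most eight inner blocks, each at most five times. So these phases take $O(Cy^3)$ steps, apart from the exceptional stage.

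For that stage, $Z_1\le5y(y+M)$ gives $yL\le10y^2(Cy+2yM)=O(Cy^3)$. □

## V. THE CONVERGENCE TIME GUARANTEE

We first establish properties of the tickets that make no reference to the motion of the agents. We then show that these properties force every stage to succeed.

**Lemma 9** *For $v\in q_i$, we have $\Pr[v\in W_i^b]\le 1/(100C)$ in every phase, and $\Pr[v\in W_i^b]\le 1/(50Cy)$ in a cruise phase.*

PROOF. Let $c\le M$. The event $\beta_i(v)=c$ requires one of at most $z_c$ tickets, all in blocks $c'\le c$. Each has probability $1/(2Mz_{c'})\le1/(2Mz_c)$, so the event has probability at most $1/(2M)$. The last $M$ blocks are symmetric.

For an inner block $c$, the event requires one of at most $2y$ tickets, each of probability at most $1/(2My^2)$. It therefore has probability at most $1/(My)$. Summing over the five blocks of a window gives both bounds. □

The next lemma provides room to rest. In phase $b\ge1$, call a vertex $v$ *open* if one of the following holds:

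- $v$ is neither a start nor a goal;
- $v=s_i$ and $\alpha_i\le\max\{1,b-1\}$;
- $v=g_i$ and $\phi_i\ge b$.

Given $j$ and $b$, a *cover* of a vertex set $F$ is an injective map $v\mapsto i(v)$ from $F$ to the tasks other than $j$, such that $v\in W^b_{i(v)}\setminus\{s_{i(v)},g_{i(v)}\}$ for all $v\in F$.

**Lemma 10** *Fix $j$, $b\ge1$ and $c\in\{b+1,b+2\}$. With probability at least $1-2n^{-8}$, the following holds. If $\alpha_j\le b<\phi_j$, then the set*
$$F_c=\{v\in q_j:\ \beta_j(v)=c,\ h(v)\not\equiv b,\ v\text{ is open}\}$$
*has no cover.*

PROOF. Condition on a ticket of $j$ with $\alpha_j\le b<\phi_j$. By (2), $\alpha_j<c<\omega_j$ and $b\le B-3$. So $q_j$ has exactly $z_c$ vertices in block $c$, and none of them is $s_j$ or $g_j$. Half of them have $h(v)\not\equiv b$. From this half choose a set $\Sigma$ of at least $z_c/4$ vertices that contains at most one endpoint of each path. If $v\in\Sigma$ is an endpoint of $q_i$, call $i$ its *owner*.

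Let $a=\min\{M,\ \max\{1,b-1\},\ B-b-2\}\ge1$ and $x=a/(2M)$. Mark vertices of $\Sigma$ as follows.

- A start is marked if its owner's ticket is in the first $a$ blocks.
- A goal is marked if its owner's ticket is in the last $a$ blocks.
- Any other vertex is marked by an independent coin with probability $x$.

The marks are independent, and each has probability $x$. Every marked vertex is open. For a marked goal $g_i$, this is because $\omega_i\ge B+1-a\ge b+3$ and $\omega_i>4$, so that $\phi_i\ge b$.

Let $m=\min\{M,c,B+1-c\}$. Then $z_c\ge yM/m$. Also $m\le4a$, because $c\le4\max\{1,b-1\}$ and $B+1-c\le3(B-b-2)$. The expected number of marks is therefore
$$\nu=x|\Sigma|\ge\frac{a}{2M}\cdot\frac{yM}{16a}=\frac y{32}.$$
By the Chernoff bound, the probability of at most $\nu/2$ marks is at most $e^{-\nu/8}\le n^{-8}$.

Suppose there are more than $\nu/2$ marks and $F_c$ has a cover. Join two marked vertices if the owner of one is the image of the other. No vertex is mapped to its own owner, the owners are distinct, and the images are distinct. The resulting graph has maximum degree at most 2, so it has an independent set of size $r=\lceil\nu/6\rceil$. The owners and images of these $r$ vertices are all distinct tasks, and none is $j$.

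There are at most $\binom{|\Sigma|}{r}C^r$ choices of such vertices and images. By independence and Lemma 9, the probability that some choice is realized is at most
$$\binom{|\Sigma|}{r}\Big(\frac{x}{100}\Big)^r\le\Big(\frac{e\nu}{100\,r}\Big)^r\le\Big(\frac{6e}{100}\Big)^r\le e^{-r}\le n^{-8}.\qquad\square$$

Next we bound the traffic that a chain can meet. Let $K_j^b$ be the smallest set of tasks that contains $j$ and contains $i'$ whenever $g_i\in W_{i'}^b$ for some member $i$. Let $U_j^b$ be the union of the windows $W_i^b$ over $i\in K_j^b$.

**Lemma 11** *For fixed $j$ and $b$, with probability at least $1-n^{-8}$,*
$$\sum_i|W_i^b\cap U_j^b|\le2yZ_b.$$

PROOF. Consider trees of distinct tasks, rooted at $j$, in which each child's path contains its parent's goal. Call such a tree *present* if each child's window contains its parent's goal.

There are at most $4^r$ shapes of rooted trees with $r$ edges, and each has at most $C^r$ such labelings. By Lemma 9, the expected number of present trees with $r$ edges is at most $25^{-r}$. In particular, $\Pr[|K_j^b|>y]\le25^{-y}$. If $|K_j^b|\le y$, then $K_j^b$ is the node set of a present tree with at most $y$ nodes.

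Fix a tree with at most $y$ nodes, and condition on their tickets. The union $U$ of their windows has at most $yZ_b$ vertices. For the tasks $i$ outside the tree, the variables $|W_i^b\cap U|/Z_b$ are independent and lie in $[0,1]$. By Lemma 9, their sum has mean at most $y/100$. By the Chernoff bound, it exceeds $y$ with probability at most $(e/100)^y$. The nodes of the tree themselves contribute at most $yZ_b$ to $\sum_i|W_i^b\cap U|$.

Summing over all trees, the failure probability is at most
$$25^{-y}+(e/100)^y\sum_{r\ge0}25^{-r}\le n^{-8}.\qquad\square$$

**Lemma 12** *In a cruise phase $b$, join two tasks if their windows intersect. For fixed $j$, with probability at least $1-n^{-8}$, the component of $j$ has at most $y$ tasks.*

PROOF. A larger component contains a tree with $y$ edges rooted at $j$. Fix one of the at most $4^y$ shapes, and label its nodes by distinct tasks, parents before children.

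Given the tickets of the tasks used so far, a parent's window has at most $5y$ vertices. By Lemma 9, the expected number of unused tasks whose windows meet it is at most $5y\cdot C/(50Cy)=1/10$. The expected number of trees is therefore at most $(4/10)^y\le n^{-8}$. □

Phase 1 needs separate treatment, because it relies on starts that are vacated during that same phase. Call $j$ a *pioneer* if $\alpha_j=1$. For distinct pioneers, write $j\to i$ if $s_i\in q_j$. This implies $h(s_i)>h(s_j)$, so the relation is acyclic. The *height* of a pioneer is the number of arcs in a longest directed path starting from it.

**Lemma 13** *With probability at least $1-n^{-8}$, every pioneer has height less than $y$.*

PROOF. Choosing from the last task backward, there are at most $nC^y$ sequences of $y+1$ distinct tasks in which each path contains the start of the next. A given sequence consists of pioneers with probability $(2M)^{-y-1}$. The product is at most $n\cdot500^{-y}\le n^{-8}$. □

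We can now prove the main result.

**Theorem 14** *Informed agents can solve Problem 1 with a randomized protocol whose convergence time, for every shortest path set, is at most*
$$\min\{\,n+D-1,\ \ 18D+O(C\log^3n)\,\}$$
*with probability $1-O(n^{-6})$. The convergence time never exceeds $2(n+D-1)$.*

PROOF. If $D>n$ or $T_0\ge n+D-1$, the agents use Theorem 6, which meets both bounds. Otherwise they run Schedule 7 and then complete any unfinished tasks using Theorem 6. By Lemma 3 this always schedules $Q$, and it takes at most $2(n+D-1)$ steps.

In the latter case $B=O(n)$. So with probability $1-O(n^{-6})$, the conclusions of Lemmas 10–13 hold for all $j$, $b$ and $c$. Assume that they do. By Proposition 8, it suffices to show that Schedule 7 finishes every task. We prove the following by induction on $b$.

> $(I_b)$ At the start of phase $b$, every task with $\phi_j<b$ is finished. Every other task is waiting if $\alpha_j\ge b$, and is en route in block $b$ or $b+1$ if $\alpha_j<b$.

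Statement $(I_0)$ is trivial. Statement $(I_{B-1})$, read at the end of the schedule, says that all tasks are finished. Assume $(I_b)$.

*Time needed by a stage.* We will check that, in each stage of phase $b$, only movers move, and all jumps and en route positions of task $i$ lie in $W_i^b$. We will also check that every chain submitted by $j$ lies in $U_j^b$. Suppose in addition that every mover submits at every step. Then no mover is left at the end of the stage, for the following reasons.

Outside cruise phases, Lemmas 4 and 11 show that no task needs to submit more than $4yZ_b$ times.

In a cruise phase, let $K$ be the set of movers in one component of Lemma 12, each retiring when it ceases to be a mover. Consecutive jumps of a chain share a vertex, so the tasks of two intersecting chains lie in one component. Thus Lemma 5 applies with $|K|\le y$. A mover remaining after $6y$ steps would have advanced more than $5y$ edges, which is impossible within its window.

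*Advance stage.* The movers satisfy $\alpha_j\le b<\phi_j$ and start in block $b$. Each submitted chain is a single jump within blocks $b$ and $b+1$, so it lies in $W_j^b\subseteq U_j^b$. For $b=0$ there are no movers.

Let $b\ge2$. By $(I_b)$, no open vertex holds a waiting or finished task. Suppose that, for a mover $j$, all vertices of $F_{b+1}$ were occupied at some time. Their tasks would be distinct, en route, inside their windows, and different from $j$. They would form a cover, contrary to Lemma 10. So every mover submits at every step, and the stage succeeds.

Let $b=1$. Since $\phi_j\ne1$, every pioneer is either finished or a mover. We show by induction on $r$ that, after $(r+1)L$ steps, no pioneer of height $r$ is a mover. Let $j$ have height $r$. After $rL$ steps, every pioneer $i$ with $j\to i$ has left its start. From then on, no open vertex of $F_2$ holds a waiting or finished task. As above, $j$ submits at every step while it is a mover. By the definition of $C$ and Lemma 11,
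$$\sum_i|W_i^1\cap W_j^1|\le\min\{C,2y\}Z_1.$$
By Lemma 4, $j$ needs at most $L$ further steps. By Lemma 13, the $yL$ steps of the stage suffice.

After the advance stage, every task with $\alpha_j\le b<\phi_j$ is in block $b+1$. For $b\ge1$, no open vertex holds a waiting or finished task.

*Clearing stage.* Again there are no movers for $b=0$. Each submitted chain is a single jump within blocks $b+1$ and $b+2$, and by (2) it does not finish its task.

Suppose that at some step a mover $j$ does not submit. Then all vertices of $F_{b+2}$ ahead of it are occupied. Consider a vertex of $F_{b+2}$ behind it. Task $j$ passed this vertex during the present stage. It did not land there, since it would have ceased to be a mover. So the vertex held another task at that time. That task is still there, because tasks on levels not congruent to $b$ do not move in this stage.

The position of $j$ itself is not in $F_{b+2}$, by parity. Hence all of $F_{b+2}$ is occupied by other tasks, which form a cover. This contradicts Lemma 10. So every mover submits at every step, and the stage succeeds.

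Every en route task with $\phi_j>b$ is now in block $b+1$ or $b+2$, on a level not congruent to $b$.

*Finishing stage.* By $(I_b)$ and (2), the whole remaining path of a mover lies in its window. Suppose that the goal of a mover $j$ holds another task $i$. Starts and goals are disjoint and the goals are distinct, so $i$ is en route.

We claim that $\phi_i=b$. For $b=0$, no task with $\phi_i>0$ is en route. For $b=1$ there are no movers. For $b\ge2$ we have $h(g_j)\equiv b$, whereas the en route tasks with $\phi_i>b$ rest on levels of the other parity. Inductively over the steps of the stage, the claim holds and chains move only movers.

Moreover, $g_j\in W_i^b$ in this situation. Repeating this along the chain of $j$ shows that the chain lies in $U_j^b$. Every mover submits at every step, so the stage succeeds and finishes all tasks with $\phi_j=b$.

Tasks with $\alpha_j>b$ and $\phi_j>b$ have not moved in this phase. This proves $(I_{b+1})$. □

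The guarantee can be compared with the best centralized solution.

**Corollary 15** *Let $T^*$ be the least convergence time of any collision free, distance optimal solution. If $Q$ minimizes $C+D$ among shortest path sets, the protocol of Theorem 14 takes $O(T^*\log^3n)$ steps with probability $1-O(n^{-6})$.*

PROOF. The trajectories of a solution attaining $T^*$ form a shortest path set. It has dilation at most $T^*$ and congestion at most $T^*+1$. □

## VI. A LOWER BOUND FOR DISTRIBUTED SCHEDULING

Some dependence on $n$ in Theorem 14 is unavoidable. It is caused by the lack of global communication.

**Theorem 16** *Let $C\ge2$, $k\ge1$, $D=3(k+1)$ and $n=2C^k(2C)^{C^k}$. For every protocol solving Problem 1, even with informed agents that know $G$, there is a shortest path set with these parameters on which the protocol takes at least $Ck$ steps with probability greater than $1/2$. A centralized schedule completes the same path set in $D+C-1$ steps.*

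PROOF. *The instance.* The graph has layers $0,\dots,k+1$ of $H$ *hubs* each. Every hub is joined to every hub of the next layer by its own path of three edges, called a *link*. A *tail of rank $r$* is a path that visits one hub in each of the layers $r,\dots,k+1$. Any $n$ tails of rank 0 with distinct endpoints form a shortest path set. We take $h$ to be the distance from layer 0.

For a tail $\pi$ of rank $r$, define a random set of paths $\Gamma(\pi)$, called a *gadget*. If $r=0$, let $\Gamma(\pi)=\{\pi\}$. Otherwise, let $v$ be the first hub of $\pi$. Put $\pi_1=\pi$, and draw independent uniform tails $\pi_2,\dots,\pi_C$ from $v$. Extend each $\pi_c$ backward to an independent uniform hub of layer $r-1$, obtaining $\pi'_c$. Let $\Gamma(\pi)$ be the union of independently constructed gadgets $\Gamma(\pi'_c)$. It has $C^r$ paths.

Let $p=(2C)^{-C^k}$. The instance is the union of $2/p$ independent gadgets with uniform tails of rank $k$. Call a gadget, or the instance, *proper* if all its independently drawn hubs, including those of the tails, are distinct. Choose $H$ so large that the instance is improper with probability $\eta\le p/2$. A proper instance has $n$ paths, congestion $C$ and dilation $D$.

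*Slow gadgets.* A proper gadget can be run in isolation, by padding it to $n$ paths with disjoint paths through unused hubs. The added agents never come within communication range of it. Call a gadget $\Gamma(\pi)$ of rank $r$ *slow* if it is proper and, in this run, no agent steps into the first link of $\pi$ before time $Cr$. Let $p_r$ be the probability of being slow, taken over a uniform tail, the construction and the agents' random bits. Then $p_0=1$.

Suppose that $\Gamma(\pi)$ is proper and all its subgadgets $\Gamma(\pi'_c)$ are slow. Until an agent steps into the first link of some $\pi'_c$, the agents of different subgadgets are at distance at least 3. Up to that moment they behave as in isolation. Hence $v$ is empty before time $C(r-1)$.

The first links of $\pi_1,\dots,\pi_C$ must all be entered from $v$, and this happens at distinct times. So the last of them is entered at time at least $Cr$.

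Given $v$, the $C$ subgadgets, together with their tails and random bits, are independent and identically distributed. By Jensen's inequality, all of them are slow with probability at least $p_{r-1}^C$. By symmetry, each $\pi_c$ is equally likely to be entered last. Therefore
$$p_r\ge\frac{p_{r-1}^C-\eta}{C}.$$
Since $\eta\le p/2$ and $C\ge2$, induction gives $p_r\ge(2C)^{-(C^r-1)}$ for $r\le k$. In particular, $p_k\ge p$.

With probability at least $1-e^{-2}-\eta>1/2$, the instance is proper and one of its $2/p$ gadgets is slow. The gadgets of a proper instance never communicate. By averaging, some fixed proper instance takes at least $Ck$ steps with probability greater than $1/2$.

*The centralized schedule.* In each gadget, give the $C$ paths through the hub in layer $k$ the delays $0,\dots,C-1$. Proceed through the shared hubs in decreasing order of layer. At each of them exactly one path already has a delay, and the other $C-1$ paths receive the remaining values.

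Let each agent wait for its delay and then move without stopping. Paths that share a hub have different delays, so no collision occurs. All agents arrive by time $D+C-1$. □

**Corollary 17** *Suppose that a protocol for Problem 1 converges within $aD+C\,f(n)$ steps with probability at least $1/2$ on every shortest path set, where $a$ is a constant. Then $f(n)=\Omega(\log\log n)$ for infinitely many $n$.*

PROOF. Fix $C\ge\max\{2,12a\}$ in Theorem 16. Since $D\le6k$, we get $Ck\le6ak+Cf(n)$, and so $f(n)\ge k/2$. For fixed $C$, we have $k=\Theta(\log\log n)$. □

## VII. CONCLUSION AND FUTURE WORK

We showed that informed agents with local communication can schedule any shortest path set between disjoint formations in $O(D+C\log^3n)$ steps with high probability. The bound we obtain is never larger than $n+\ell-1$. The vertex ordering is used both to bound the delay within a small group of tasks and to separate resting places from goals about to be filled.

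The best factor on $C$ lies between $\log\log n$ and $\log^3n$, and we have not determined it. We also leave open whether a similar bound holds for uninformed agents, for overlapping formations, or for edges with arbitrary lengths and capacities.
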